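# Sampling Error Bounds for Stochastic Nonlinear Complementarity Problems with Monotone Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many sampled scenarios are needed to locate the expected value solution of a stochastic nonlinear complementarity problem in $\Re^n$ when only the mean mapping is strongly monotone, with modulus $\mu$. The scenarios are merely continuous, with variance at most $\sigma^2$ at each point. We show that $N\ge Cn\log(n+1)$ samples give, with probability $0.9$, the optimal error $O(\sigma/(\mu\sqrt N))$. The constants are absolute, and no Lipschitz or growth condition is imposed. We also obtain sharp high-confidence bounds under a directional variance condition, and a gap bound for monotone means on compact sets. We then prove that some condition on the dimension is necessary. In sufficiently high dimension, and for arbitrarily small positive variance, complete knowledge of $N$ scenarios is in the worst case no better, up to a constant, than $N$ steps of stochastic approximation.

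**Key words.** Stochastic complementarity problem, monotone mean, error bound, sample complexity, expected residual minimization, stochastic approximation.

**Mathematics Subject Classification.** 90C33, 90C15, 62C20.

## 1 Introduction

Equilibrium models with uncertain data lead to the stochastic nonlinear complementarity problem (SNCP)

$$x\ge0,\quad F(x,\omega)\ge0,\quad x^TF(x,\omega)=0,\qquad\omega\in\Omega,\tag{1.1}$$

where $F(x,\omega)\in\Re^n$ is continuous in $x\in\Re^n_+$ and measurable in $\omega$. We call $F(\cdot,\omega)$ a *scenario* and $f(x):=\mathbb E[F(x,\omega)]$ the *mean*. Since the scenarios rarely have a common solution, (1.1) is replaced by a deterministic problem. The expected value formulation [7], denoted by NCP$(f)$, asks for $x^*\ge0$ with $f(x^*)\ge0$ and $(x^*)^Tf(x^*)=0$. The expected residual minimization (ERM) formulation [3] minimizes $\theta(x):=\sum_i\mathbb E[\phi(x_i,F_i(x,\omega))]$, where $\phi\ge0$ measures the violation of complementarity.

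Lin, Chen and Fukushima [14] found that, for the restricted NCP function $\phi(a,b)=\max(ab,-b)$, assumptions on the mean alone control the ERM formulation. In particular, if $f$ is strongly monotone, then $\|x-x^*\|^2$ is at most a constant times $\theta(x)$. The scenarios need not be monotone, and no Lipschitz constant appears. For computation they refer to sampling methods. However, their bound does not survive sampling (Example 3.1). This raises the question of whether $x^*$ can be located from samples under such weak assumptions, and how many samples are needed.

The quantitative results known to us fall into two groups. Sample average approximation uses assumptions on the individual scenarios, such as Lipschitz-type moduli [18] or monotonicity. For instance, if every scenario is strongly monotone with modulus $\mu$, its root mean square error is at most $\sigma/(\mu\sqrt N)$, where $\sigma^2$ is the variance at $x^*$.

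Stochastic approximation needs only a monotone mean, but it spends new samples at every step; see [11, 12, 19], and [2, 10] for recent developments. Its sample size therefore includes the cost of solving the deterministic problem, which grows with a bound on $\|f\|$ or with a Lipschitz constant. Foster et al. [6] separated these two costs in convex minimization by solving regularized sample average problems. In our setting, a union bound over a fine grid would reduce the dependence on $\|f\|$ to a logarithmic factor. That factor is still unbounded over the class considered in [14].

Our results are the following.

- **The regularity of the problem does not affect the sample size.** Let $f$ be strongly monotone with modulus $\mu$, and let the variance be at most $\sigma^2$ at each point. Then the error $C\sigma/(\mu\sqrt N)$ is attained with probability $0.9$ once $N\ge Cn\log(n+1)$ (Theorem 3.3). If the variance is at most $s^2$ in each direction, then accuracy $\varepsilon\le s/\mu$ with failure probability $\alpha\le1/2$ takes $\Theta(s^2(n+\log(1/\alpha))/(\mu\varepsilon)^2)$ samples (Theorem 3.2 and Remark 3.1).

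- **In very high dimension it does.** Let $G$ bound $\|f\|$ on a known ball in $\Re^n_+$ containing $x^*$, and let $0<\sigma\le G$. If $n$ is large enough in terms of $N$ and $G/\sigma$, every estimator has worst-case error at least $G/(10\mu\sqrt N)$ with probability at least $2/5$ (Theorem 4.1). This holds even if the estimator evaluates each scenario everywhere. Stochastic approximation attains this order with one evaluation per scenario.

Section 2 gives the device that allows samples to be reused. Sections 3 and 4 contain the upper and lower bounds.

## 2 A Way to Reuse Samples

The letter $C$ denotes positive absolute constants, $\|\cdot\|$ is the Euclidean norm, $B(c,R)$ is a closed ball, and $\Pi_K$ is the projection onto $K$.

Throughout Sections 2 and 3, $K\subseteq\Re^n_+$ is a compact convex set of diameter at most $D$ that contains a solution $x^*$ of NCP$(f)$, and $\|f\|\le G$ on $K$. The positive numbers $s$ and $\sigma$ satisfy

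$$\mathbb E\big[(v^T(F(x,\omega)-f(x)))^2\big]\le s^2,\qquad \mathbb E\|F(x,\omega)-f(x)\|^2\le\sigma^2\tag{2.1}$$

for all $x\in K$ and all unit vectors $v$. Given one of these bounds, we may take $s=\sigma$ or $\sigma=\sqrt n\,s$ in the other. By uniform integrability, $f$ is continuous on $K$. If $f$ is strongly monotone on $K$ with modulus $\mu$, that is, $(x-y)^T(f(x)-f(y))\ge\mu\|x-y\|^2$, then

$$f(x)^T(x-x^*)\ge\mu\|x-x^*\|^2,\qquad\forall x\in K.\tag{2.2}$$

**Definition 2.1** *An estimator with $N$ samples is a measurable function of $N$ independently drawn scenarios and of auxiliary random numbers. It may use $\mu,s,\sigma,K$ and $G$.*

Remark 3.2 explains how to dispense with $K$ and $G$. We begin with a standard median-of-means construction [15, 17].

**Lemma 2.1** *Let $p\ge\max(n,2)$ be an integer and $N\ge3p$. From $N$ samples one can construct a random Borel mapping $g$, without using $s$ or $K$, such that*

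$$\mathbb E\|g(x)-f(x)\|^p\le\big(200s\sqrt{p/N}\big)^p,\qquad\forall x\in K.$$

**Proof.** Form $k=2p+1$ disjoint blocks of $m=\lfloor N/k\rfloor\ge N/(6p)$ samples. Let $V$ be a $1/2$-net of the unit sphere with $|V|\le5^n$. For $v\in V$, let $M_v(x)$ be the median of the block averages of $v^TF(x,\omega)$. Let $g(x)$ be the least-norm minimizer over $y$ of $\max_{v\in V}|v^Ty-M_v(x)|$. Since $\|y\|\le2\max_{v\in V}|v^Ty|$,

$$\|g(x)-f(x)\|\le4\max_{v\in V}|M_v(x)-v^Tf(x)|.$$

Put $t_0=2s/\sqrt m\le5s\sqrt{p/N}$. A median deviates by more than $t\ge t_0$ only if more than half of the blocks do. By Chebyshev's inequality, this has probability at most $2^k(s^2/(mt^2))^{k/2}=(t_0/t)^k$. Integration gives $\mathbb E|M_v(x)-v^Tf(x)|^p\le2t_0^p$. The required moment is thus at most $4^p\cdot5^n\cdot2t_0^p\le(40t_0)^p$. ■

The lemma concerns fixed points only. An iteration driven by $g$ may be attracted to points where $g$ is wrong, and we prevent this by adding noise. Put

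$$\Delta:=200e^3s\sqrt{p/N}.\tag{2.3}$$

Fix $x^0\in K$, a step $h>0$, and positive weights $w_0,\dots,w_{\ell-1}$ with sum at most one. Consider

$$x^{k+1}=\Pi_K(x^k-hY^k),\qquad Y^k=g(x^k)+\tau_kZ^k,\qquad\tau_k^2=\frac{\Delta^2}{pw_k},\tag{2.4}$$

where the $Z^k$ are independent standard normal vectors, independent of $g$. Write $b^k:=g(x^k)-f(x^k)$.

The use of noise to protect reused data comes from adaptive data analysis [1, 4]. Noisy iterations are compared with reference processes in [16], and stopping when a divergence budget is exhausted appears in [5]. The following version needs only pointwise moments and holds for any number of steps.

**Lemma 2.2** *With probability at least $1-e^{-p}$,*

$$\sum_{k<\ell}w_k\|b^k\|^2\le\Delta^2.\tag{2.5}$$

**Proof.** Fix $g$. Let $P_g$ be the law of $(Y^0,\dots,Y^{\ell-1})$, and let $P_f$ be its law when $f$ replaces $g$ in (2.4). Under both laws, $x^k$ and $b^k=g(x^k)-f(x^k)$ are the same functions of $Y^0,\dots,Y^{k-1}$.

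Let $\nu$ be the first $k$ with $\sum_{i\le k}w_i\|b^i\|^2>\Delta^2$, and let $\nu=\ell$ if there is none. For $k<\ell$, the events $\{\nu=k\}$ and $\{\nu>k\}$ are determined by $Y^0,\dots,Y^{k-1}$. Under $P_f$, the vectors $\tilde Z^k=(Y^k-f(x^k))/\tau_k$ are independent and standard normal. Hence

$$P_g(\nu<\ell)=E_f[\Lambda\,1_{\{\nu<\ell\}}],\qquad
\Lambda:=\exp\sum_{k<\nu}\Big(\frac{(b^k)^T\tilde Z^k}{\tau_k}-\frac{\|b^k\|^2}{2\tau_k^2}\Big).$$

The variable $\Lambda^2$ is the final value of an exponential martingale of mean one, multiplied by $\exp\sum_{k<\nu}\|b^k\|^2/\tau_k^2\le e^p$. The Cauchy–Schwarz, Markov and Jensen inequalities give

$$P_g(\nu<\ell)^2\le e^pP_f(\nu<\ell)\le e^p\Delta^{-p}\sum_{k<\ell}w_kE_f\|g(x^k)-f(x^k)\|^p.$$

Now average over $g$. The law $P_f$ does not depend on $g$, so Lemma 2.1 bounds the average of the right side by $e^pe^{-3p}$. Another application of Jensen's inequality completes the proof. ■

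We also use two Gaussian estimates. If $v^k$ is determined by $g,Z^0,\dots,Z^{k-1}$, each of the inequalities

$$\sum_kw_k\|Z^k\|^2\le6p,\qquad\sum_k\big((v^k)^TZ^k-\tfrac12\|v^k\|^2\big)\le p\tag{2.6}$$

fails with probability at most $e^{-p}$. Both follow from the exponential Markov inequality; for the first, use convexity and $\mathbb E\exp(\|Z^k\|^2/4)=2^{n/2}\le e^{p/2}$. Finally, for every $z\in K$, nonexpansiveness of $\Pi_K$ gives

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-2h(Y^k)^T(x^k-z)+3h^2\big(G^2+\|b^k\|^2+\tau_k^2\|Z^k\|^2\big).\tag{2.7}$$

## 3 Upper Bounds for SNCP

In this section, $G$ affects the number of iterations but never the number of samples.

### 3.1 Monotone Means

We use the dual gap function $\operatorname{gap}_K(x):=\max_{z\in K}f(z)^T(x-z)$. For monotone $f$, its zeros in $K$ are the solutions of the variational inequality for $f$ on $K$.

**Theorem 3.1** *Suppose that $f$ is monotone on $K$. Let $p\ge\max(n,2)$ be an integer and $N\ge3p$. There is an estimator $\bar x\in K$ with $N$ samples such that, with probability at least $1-4e^{-p}$,*

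$$\operatorname{gap}_K(\bar x)\le16D\Delta=CDs\sqrt{p/N}.$$

**Proof.** In (2.4), take $\ell\ge1+G^2/\Delta^2$, $w_k=1/\ell$ and $h=D/(\ell\Delta)$. Then $\tau_k/\ell=\Delta/\sqrt{p\ell}$. Let $\bar x=\ell^{-1}\sum_{k<\ell}x^k$. With probability at least $1-4e^{-p}$, we have (2.5), the first inequality in (2.6), and

$$\Big\|\sum_kZ^k\Big\|\le\sqrt{6p\ell},\qquad\sum_k(Z^k)^T(x^0-x^k)\le D\sqrt{2p\ell}.$$

These last two bounds come from (2.6), applied to the single normal vector $\ell^{-1/2}\sum_kZ^k$ and to $v^k=\sqrt{2p/\ell}\,(x^0-x^k)/D$. Summing (2.7), we get for all $z\in K$

$$\frac1\ell\sum_k(Y^k)^T(x^k-z)\le\frac{D\Delta}2+\frac{3h}2(G^2+\Delta^2+6\ell\Delta^2)\le11D\Delta.$$

Since $f(x^k)=Y^k-b^k-\tau_kZ^k$, monotonicity yields

$$f(z)^T(\bar x-z)\le\frac1\ell\sum_kf(x^k)^T(x^k-z)\le(11+1+\sqrt6+\sqrt2)D\Delta\le16D\Delta.\qquad■$$

### 3.2 Error Bounds

Under strong monotonicity, a decreasing noise level also removes the dependence on $D$.

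**Theorem 3.2** *Suppose that $f$ is strongly monotone on $K$ with modulus $\mu$. Let $p\ge\max(n,2)$ be an integer and $N\ge3p$. There is an estimator $\hat x\in K$ with $N$ samples such that, with probability at least $1-3e^{-p}$,*

$$\|\hat x-x^*\|\le\frac{10\Delta}\mu=\frac{Cs}\mu\sqrt{\frac pN}.$$

**Proof.** Put $\rho=\Delta/\mu$, $a=\Delta^2/(G^2+2\Delta^2)$ and $h=a/\mu$. Choose $\ell\ge1$ with $(1-a)^\ell D^2\le\rho^2$, and set

$$d_k=(1-a)^{\ell-1-k},\qquad w_k=\tfrac a2\sqrt{d_k},\qquad\hat x=x^\ell.$$

The weights have sum at most one because $1-\sqrt{1-a}\ge a/2$. Let $r_k=\|x^k-x^*\|$. From (2.2), (2.7) and $2h\|b^k\|r_k\le ar_k^2/2+2a\|b^k\|^2/\mu^2$, we obtain

$$r_{k+1}^2\le(1-a)r_k^2+\frac{2a}{\mu^2}\|b^k\|^2+3h^2(G^2+\|b^k\|^2)+3h^2\tau_k^2\|Z^k\|^2+m_k,$$

where $m_k=-2h\tau_k(Z^k)^T(x^k-x^*)-ar_k^2/2$. Multiply by $d_k$ and sum, noting that

$$\sum_kad_k\le1,\qquad ad_k\le2w_k,\qquad d_kh^2\tau_k^2=4w_k\rho^2/p.$$

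If (2.5) and the first inequality in (2.6) hold, then

$$r_\ell^2\le(1+4+3+72)\rho^2+\sum_kd_km_k.$$

Put $\vartheta=p/(8\rho^2)$ and $v^k=-2\vartheta d_kh\tau_k(x^k-x^*)$. Then $\|v^k\|^2/2=\vartheta d_kw_kr_k^2\le\vartheta d_kar_k^2/2$. The second inequality in (2.6) therefore gives $\sum_kd_km_k\le8\rho^2$. Hence $r_\ell^2\le88\rho^2$. ■

**Remark 3.1** The bound is sharp. Let $F(x,\omega)=\mu(x-x^*)+s\omega$ with $\omega$ standard normal. Give $x^*$ a Gaussian prior of very large variance, centered so deep in $\Re^n_+$ that its mass outside is arbitrarily small. The posterior is Gaussian, with covariance arbitrarily close to $s^2I/(\mu^2N)$. So no estimator can guarantee accuracy $\varepsilon$, for all $x^*\ge0$, with probability greater than $\mathbb P(s\|\omega\|\le\mu\varepsilon\sqrt N)$.

For $\alpha\le1/2$, the $(1-\alpha)$-quantile of $\|\omega\|^2$ is of order $n+\log(1/\alpha)$. Taking $p=n+\lceil\log(3/\alpha)\rceil$ in Theorem 3.2, we find that for $\varepsilon\le s/\mu$ the sample complexity, in the worst case over $K$ and $G$, is

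$$\Theta\Big(\frac{s^2(n+\log(1/\alpha))}{\mu^2\varepsilon^2}\Big).$$

**Remark 3.2** If (2.1) and strong monotonicity hold on all of $\Re^n_+$, then $K$ and $G$ need not be known. For fixed $y$, the largest of $m$ sampled values of $\|F(y,\omega)\|+2s$ is at least $\|f(y)\|$, except with probability $4^{-m}$. Since $\|x^*\|\le\|f(0)\|/\mu$, the case $y=0$ provides $K$. Next take the maximum of $\|F(x,\omega)\|+2s$ over $x\in K$ and $m$ further samples. Choosing $y$ to maximize $\|f\|$ on $K$ shows that this provides $G$. The total cost is $2m$ samples and a failure probability $2\cdot4^{-m}$.

The next result allows the variance to grow, as it does for linear problems with a random matrix.

**Corollary 3.1** *Let $f$ be strongly monotone on $K$ with modulus $\mu$. In place of (2.1), suppose that its first inequality holds with $s+\beta\|x-x^*\|$ instead of $s$, for a known $\beta\ge0$. Let $0<\varepsilon<D$, $0<\alpha<1$, $J=\lceil\log_2(D/\varepsilon)\rceil$ and $p=2n+\lceil\log(4J/\alpha)\rceil$. Then*

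$$N\ge Cp\,\big(1+\beta^2/\mu^2+s^2/(\mu\varepsilon)^2\big)$$

*samples suffice for accuracy $\varepsilon$ with probability at least $1-\alpha$.*

**Proof.** Let $R_i=2^{-i}D$, and fix a maximal $R_i/2$-separated subset $\mathcal N_i$ of $K$. At most $5^n$ points $c\in\mathcal N_i$ lie within $R_i$ of $x^*$. For each such $c$ and each $i<J$, apply Theorem 3.1 on $K\cap B(c,R_i)$, with $s+2\beta R_i$ in place of $s$ and always with the same $g$. All these runs succeed with probability at least $1-4J5^ne^{-p}\ge1-\alpha$.

For $C$ large, the corresponding $\Delta$ is at most $\mu R_i/2048$. Taking $z=(\bar x+x^*)/2$ in the gap function and using (2.2), we get $\mu\|\bar x-x^*\|^2/4\le32R_i\Delta$, so $\|\bar x-x^*\|\le R_i/4$. The point of $\mathcal N_{i+1}$ nearest to $\bar x$ is then within $R_{i+1}$ of $x^*$. Start from any point of $\mathcal N_0$ and repeat $J$ times. ■

In terms of the total variance, Theorem 3.2 may lose a factor $\sqrt n$. To remove it, we use $g$ only as a rough model of $f$, and correct each long run of (2.4) with one fresh sample. The division into inner and outer steps is in the spirit of gradient sliding [13].

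**Theorem 3.3** *There are absolute constants $C_0$ and $C$ with the following property. If $f$ is strongly monotone on $K$ with modulus $\mu$ and $N\ge C_0n\log(n+1)$, then some estimator $\hat x$ with $N$ samples satisfies*

$$\|\hat x-x^*\|\le\frac{C\sigma}{\mu\sqrt N}\tag{3.1}$$

*with probability at least $0.9$.*

The order is optimal, by Remark 3.1 with $s=\sigma/\sqrt n$.

**Proof.** Let $p=\lfloor N/9\rfloor$, and take three independent groups of $3p$ samples. Put $s=\sigma$ and $\Delta=200e^3\sigma/\sqrt3$, which is (2.3) for one group.

(1) *The estimator.* Apply Theorem 3.2 to the first group, and intersect $K$ with the ball of radius $10\Delta/\mu$ around the output. Except with probability $3e^{-p}$, the new set contains $x^*$. We condition on such an outcome, call the new set $K$, and put $D=20\Delta/\mu$.

Construct $g$ from the second group. Fix a $D/N^2$-net $\mathcal N\subseteq K$ with at most $(1+N^2)^n$ points, and a point $c^0\in\mathcal N$. Choose an integer $\ell\ge2+G^2/\Delta^2$, and set

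$$\gamma=1-1/\ell,\qquad w_k=\gamma^k/\ell\quad(k<\ell),\qquad w_\ell=\gamma^\ell.$$

Then $\sum_{k\le\ell}w_k=1$ and $w_\ell\le1/2$.

In phase $j=1,\dots,3p$, put $\eta=8/(\mu(j+32))$, so that $\eta\mu\le1/4$. Run (2.4) from $x^0=c^{j-1}$, with $h=\eta/(\gamma\ell)$ and new normal vectors. With the $j$th sample $\omega^j$ of the third group, compute

$$\bar x=\sum_{k\le\ell}w_kx^k,\qquad y=\bar x-\eta\sum_{k<\ell}w_k\big(F(x^k,\omega^j)-g(x^k)\big).$$

Let $c^j$ be a point of $\mathcal N$ nearest to $\Pi_K(y)$. The output is $\hat x=c^{3p}$.

Call a phase *good* if (2.5) holds in it. By Lemma 2.2 and a union bound over the starting points, a given phase is bad with probability at most $(1+N^2)^ne^{-p}$. For $C_0$ large, this is at most $N^{-2}$.

(2) *A good phase.* From now on, sums run over $k<\ell$. Define

$$r_k=\|x^k-x^*\|,\qquad\bar r=\|\bar x-x^*\|,\qquad V=\sum w_k\|x^k-\bar x\|^2,\qquad\bar b=\sum w_kb^k,$$

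$$\xi=\sum w_k\big(F(x^k,\omega^j)-f(x^k)\big),\qquad\chi=\frac1{p\ell}\sum\|Z^k\|^2,\qquad S_1=\sum w_k\tau_k(Z^k)^T(x^k-x^*).$$

Multiply (2.7), with $z=x^*$, by $\gamma^{k+1}$ and sum. Since $h\gamma^{k+1}=\eta w_k$ and $h\le2\eta/\ell$, we get

$$\bar r^2+V\le w_\ell r_\ell^2+\sum w_kr_k^2\le r_0^2-2\eta\sum w_k(Y^k)^T(x^k-x^*)+6\eta^2\Delta^2(1+\chi).$$

By (2.2) and $r_k^2\ge\bar r^2/2-\|x^k-\bar x\|^2$,

$$-2\eta\sum w_kf(x^k)^T(x^k-x^*)\le-\tfrac12\eta\mu\bar r^2+\tfrac12V.$$

By Young's inequality and (2.5),

$$-2\eta\sum w_k(b^k)^T(x^k-x^*)\le-2\eta\bar b^T(\bar x-x^*)+\tfrac12V+2\eta^2\Delta^2.$$

Consequently,

$$(1+\tfrac12\eta\mu)\bar r^2\le r_0^2-2\eta\bar b^T(\bar x-x^*)+\eta^2\Delta^2(8+6\chi)-2\eta S_1.\tag{3.2}$$

Now $y=\bar x-\eta(\xi-\bar b)$. Expand $\|y-x^*\|^2$, and add $\eta\mu/4$ times the inequality $\|y-x^*\|^2\le2\bar r^2+2\eta^2\|\xi-\bar b\|^2$. This gives

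$$(1+\tfrac14\eta\mu)\|y-x^*\|^2\le(1+\tfrac12\eta\mu)\bar r^2-2\eta(\xi-\bar b)^T(\bar x-x^*)+4\eta^2(\|\xi\|^2+\Delta^2).$$

When we insert (3.2), the terms containing $\bar b$ cancel. After projection and rounding,

$$(1+\tfrac14\eta\mu)\|c^j-x^*\|^2\le r_0^2+\eta^2U-2\eta S+4D^2/N^2,\tag{3.3}$$

where $U=\Delta^2(12+6\chi)+4\|\xi\|^2$ and $S=S_1+\xi^T(\bar x-x^*)$.

(3) *Expectations.* Whether or not the phase is good, $\omega^j$ is independent of the path. Given the path, $\xi$ thus has mean zero and second moment at most $\sigma^2\le\Delta^2$. It follows that $\mathbb EU\le22\Delta^2$, $\mathbb ES=0$ and $\mathbb ES^2\le2D^2\Delta^2$. In particular,

$$|\mathbb E[S1_{\rm good}]|=|\mathbb E[S1_{\rm bad}]|\le\sqrt2D\Delta/N.$$

In a bad phase, the left side of (3.3) is at most $2D^2$. Also $D/N\le C\eta\Delta$. With $E_j=\mathbb E\|c^j-x^*\|^2$ and $t=j+32$, we obtain

$$\frac{t+2}tE_j\le E_{j-1}+\frac{C\Delta^2}{\mu^2t^2}.$$

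Multiplying by $t(t+1)$ and summing gives $E_{3p}\le C\sigma^2/(\mu^2N)$. Markov's inequality and the bound $3e^{-p}$ from (1) complete the proof. ■

### 3.3 Comparison with the Sampled ERM Formulation

A restricted NCP function is a function $\phi$ such that, for $a\ge0$, $\phi(a,b)=0$ exactly when $b\ge0$ and $ab=0$. The following example applies to every nonnegative one.

**Example 3.1** Let $n=1$, $N\ge2$, $m=3\cdot2^N$ and $2<y_1<\dots<y_m=3$. Let $\omega_0$ be uniform on $[-1,1]$ and let $\omega_1,\dots,\omega_m$ be random signs, all independent. Put $F(x,\omega)=x-1+\zeta(x,\omega)$. Here $\zeta$ equals $\omega_0$ on $[0,2]$, equals $\omega_i(y_i-1)$ at $y_i$, is linear in between, and is constant beyond $3$. Then $f(x)=x-1$, $x^*=1$ and $|\zeta|\le2$.

With probability at least $1-e^{-3}>0.95$, some $\omega_i$ with $i\ge1$ equals $-1$ in all $N$ samples. All sampled scenarios then vanish at $y_i$, so $y_i$ has sampled residual zero and solves the sample average problem. On $[0,2]$, the sampled residual is almost surely positive everywhere. Hence every minimizer has sampled residual zero, yet lies at distance more than $1$ from $x^*$.

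## 4 A Lower Bound for SNCP

The stochastic approximation method $x^k=\Pi_K(x^{k-1}-F(x^{k-1},\omega^k)/(\mu k))$ satisfies

$$\mathbb E\|x^N-x^*\|^2\le\frac{G^2+\sigma^2}{\mu^2N}$$

in every dimension, by a standard induction from (2.2). When $\sigma=0$, one scenario determines $x^*$, so the term $G^2$ might seem avoidable for small $\sigma$. In high dimension it is not.

**Theorem 4.1** *There is an absolute constant $C$ with the following property. Let $N\ge1$, $\mu>0$, $0<\sigma\le G$ and $n\ge(2NG/\sigma)^{CN^2}$. Put $K=\{x\in\Re^n_+:\|x\|\le G/(2\mu)\}$. For every estimator $\hat x$ with $N$ samples, there is an SNCP such that*

1. *on $\Re^n_+$, the mean $f$ is a gradient mapping, strongly monotone with modulus $\mu$ and Lipschitz continuous with constant $140N^2\mu$;*
2. *$x^*\in K$, $\|f\|\le G$ on $K$, and $\mathbb E\|F(x,\omega)-f(x)\|^2\le\sigma^2$ for all $x\in\Re^n_+$;*
3. *$\|\hat x-x^*\|\ge G/(10\mu\sqrt N)$ with probability at least $2/5$.*

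For large $n$, the choice $G=\sigma\log n$ shows that (3.1) cannot be guaranteed when $N$ is below a small constant times $\sqrt{\log n/\log\log n}$.

The mean will be the gradient of a smoothed maximum, as in the oracle lower bounds of [8, 17]. Such a function reveals a chain of hidden vectors one at a time. Hardt and Ullman [9] showed that adaptive queries can exhaust a sample, using an interactive adversary. Here there is no interaction, and the estimator sees each scenario at all points. We therefore need scenarios that follow the chain at each fixed point, although $N$ of them together reveal nothing about its end.

### 4.1 Two Lemmas

For strings $y,y'\in\{\pm1\}^I$, let $d(y,y')$ be the fraction of positions where they differ.

Fix $q>N$. Consider arrays $z=(z_T)$ of signs, indexed by the sets $T\subseteq\{1,\dots,q\}$ with $|T|\le N+1$, such that $z_T=1$ when $|T|=N+1$. The *level* $z^r$ is the string $(z_T)_{|T|=r}$. Thus $z^{N+1}$ is known, and $z^0$ is a single sign. The *share* of $j\in\{1,\dots,q\}$ is

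$$\partial_jz:=(z_Tz_{T\cup\{j\}})_{|T|\le N,\ j\notin T}.$$

Given a guess $y$ for $z^{r+1}$, the share determines a guess $P_jy$ for $z^r$. We put $(P_jy)_T=z_Tz_{T\cup\{j\}}y_{T\cup\{j\}}$ if $j\notin T$, and $(P_jy)_T=1$ otherwise.

**Lemma 4.1** (a) *For fixed $y$ and uniformly random $j$, we have $\mathbb E\,d(P_jy,z^r)\le d(y,z^{r+1})+N/q$.*

(b) *Let $|J|\le N$. Reversing the signs $z_T$ for all $T\subseteq J$ reverses $z^0$ and preserves $\partial_jz$ for every $j\in J$.*

**Proof.** (a) Let $T$ be a uniform $r$-set. The event $j\in T$ has probability at most $N/q$. On its complement, $T\cup\{j\}$ is a uniform $(r+1)$-set, and $P_jy$ is wrong at $T$ exactly when $y$ is wrong at $T\cup\{j\}$.

(b) Level $N+1$ is unchanged. For $j\in J$, we have $T\subseteq J$ if and only if $T\cup\{j\}\subseteq J$. ■

**Lemma 4.2** *Let $t\ge1$ be an integer and $0<\delta<1$. There is a map $\psi$ from $\{\pm1\}^I$ to nonnegative unit vectors, in dimension at most $C|I|/\delta^3$, such that*

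$$|\psi(y)^T\psi(y')-(1-d(y,y'))^t|\le\delta,\qquad\forall y,y'.$$

**Proof.** Choose $t$ positions independently and uniformly. Label each string by applying a uniformly random function $\{\pm1\}^t\to\{1,\dots,\lceil2/\delta\rceil\}$ to its entries at these positions. Two strings receive the same label with probability within $\delta/2$ of $(1-d(y,y'))^t$.

Repeat this independently $m=\lceil6|I|/\delta^2\rceil$ times. We have $2\cdot4^{|I|}e^{-m\delta^2/2}<1$. By Hoeffding's inequality, there is an outcome in which all agreement frequencies are within $\delta/2$ of their means. Let $\psi(y)$ be the concatenation of the indicator vectors of the $m$ labels of $y$, divided by $\sqrt m$. ■

### 4.2 Proof of Theorem 4.1

By scaling, we may assume $\mu=1$ and $G=2$. Set

$$\lambda=\frac1{8N^2},\qquad\kappa=\frac{\lambda^2}8,\qquad t=\Big\lceil\frac{10N}{\kappa^2\delta^2}\Big\rceil,\qquad q=Nt^{N+1},$$

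where $0<\delta\le\kappa^2/64$ will be chosen below. For $1\le r\le N$, let $\psi_r$ be the map of Lemma 4.2 for strings of level $r$, with parameters $t^r$ and $\delta$. Let $\psi_0(1)$ and $\psi_0(-1)$ be the two coordinate vectors of $\Re^2$ divided by $\sqrt N$. For an array $z$, put $u_r=\psi_r(z^r)$.

(1) *The mean.* Split $x=(x_0,\dots,x_N)$ into blocks matching $u_0,\dots,u_N$, and define

$$a_r(x)=2\lambda r-u_r^Tx_r\quad(0\le r\le N),\qquad a_{N+1}(x)=\|x\|^2-3.$$

Let $\varphi(a)=\max_\pi\{\pi^Ta-\lambda\|\pi\|^2/2\}$, where $\pi$ ranges over the unit simplex. This function is convex and nondecreasing. Its gradient is the maximizer $\pi$, which is Lipschitz in $a$ with constant $1/\lambda$. The optimality conditions are

$$a_r-\lambda\pi_r\le a_i-\lambda\pi_i\qquad\text{for all }r,\text{ whenever }\pi_i>0.\tag{4.1}$$

In particular, $\pi_i=0$ if $a_i\le a_r-\lambda$ for some $r$. Define

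$$f_u(x):=\nabla\big[\tfrac12\|x\|^2+\varphi(a(x))\big]=(1+2\pi_{N+1})x-(\pi_0u_0,\dots,\pi_Nu_N).$$

This mapping is strongly monotone with modulus one. If $\|x\|\le1$, then $\pi_{N+1}=0$ and $\|f_u(x)\|\le2$. If $x\ge0$ and $\|x\|\ge2$, then $\pi_{N+1}=1$ and $f_u(x)=3x$. For $\|x\|\le2$, the Jacobian of $a$ has squared norm at most $17$. So $f_u$ is Lipschitz on $\Re^n_+$ with constant $3+17/\lambda\le140N^2$.

The formula for $f_u$ shows that its zero $x^*$ is nonnegative and has norm at most one. Hence $x^*$ solves NCP$(f_u)$, and $x_r^*=\pi_ru_r$. At this point, (4.1) gives $\pi_r\le2\lambda r+\pi_0(1/N+\lambda)$ for $1\le r\le N$. Summing, we get $1-\pi_0\le1/4+9\pi_0/8$, so $\pi_0>1/3$. Therefore arrays with opposite signs $z^0$ have solutions at distance more than

$$\frac{\sqrt2}{3\sqrt N}>\frac2{5\sqrt N}.\tag{4.2}$$

(2) *A mapping built from one share.* Fix $x\ge0$ with $\|x\|\le2$. For $1\le r\le N$, let $\mathcal L_r$ be a maximal list of strings with $\psi_r(y)^Tx_r\ge\lambda$ whose images have pairwise inner products at most $\kappa$. We build it greedily in a fixed order, so it depends on $x$ only. If it has $m$ members, then $m\lambda\le2\sqrt{m+m^2\kappa}$, and hence $m\le1/\kappa$.

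Given $j$ and $\partial_jz$, put $\hat u_N=\psi_N(P_jz^{N+1})$. For $r=N,\dots,1$, choose the first $y\in\mathcal L_r$ that maximizes $\psi_r(y)^T\hat u_r$, and put

$$\hat u_{r-1}=\psi_{r-1}(P_jy).$$

If the list is empty, use the all-ones string. Define $H_j(x)=f_{\hat u}(x)$, and put $H_j(x)=3x$ for $\|x\|>2$. The whole Borel mapping $H_j$ is determined by $j$ and $\partial_jz$.

(3) *Accuracy at a fixed point.* We claim that, for uniformly random $j$,

$$\mathbb E\|H_j(x)-f_u(x)\|^2\le C\delta/\lambda^2,\qquad\forall x\ge0.\tag{4.3}$$

Only $\|x\|\le2$ needs proof. Call $y\in\mathcal L_r$ *close* if $\psi_r(y)^Tu_r\ge\kappa/2$. Lemma 4.2 then gives $(1-d(y,z^r))^{t^r}\ge\kappa/4$, so $d(y,z^r)\le4/(\kappa t^r)$. At level $N+1$, call only $z^{N+1}$ close. There are at most $2N/\kappa$ close strings in total, and they do not depend on $j$.

Call $j$ *good* if $t^{r-1}d(P_jy,z^{r-1})\le\delta$ for every $1\le r\le N+1$ and every close $y$ of level $r$. By Lemma 4.1(a) and Markov's inequality, $j$ is bad with probability at most

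$$\frac{2N}\kappa\cdot\frac1\delta\Big(\frac4{\kappa t}+\frac1t\Big)\le\delta.$$

Let $j$ be good. Let $m$ be the largest $r\in\{1,\dots,N\}$ with $u_r^Tx_r<\lambda$, and let $m=0$ if there is none. We show by downward induction that

$$\|\hat u_r-u_r\|\le2\sqrt\delta\le\kappa/4,\qquad m\le r\le N.\tag{4.4}$$

It suffices to show that $\hat u_r$ was computed from a close string. Indeed, for $r\ge1$, goodness and Lemma 4.2 then give $\hat u_r^Tu_r\ge1-2\delta$. For $r=0$, goodness gives $\hat u_0=u_0$.

The vector $\hat u_N$ was computed from a close string. Suppose that (4.4) holds for some $r>m$. Since $u_r^Tx_r\ge\lambda$, maximality of $\mathcal L_r$ provides a member with $\psi_r(y)^Tu_r>\kappa$. By (4.4), the chosen member has $\psi_r(y)^Tu_r>\kappa/2$, so it is close. This completes the induction.

For $r<m$, the nonnegativity of $x$ and $u_r$ implies

$$a_r(x)\le2\lambda(m-1)<a_m(x)-\lambda.$$

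The same holds with $\hat u_r$ in place of $u_r$. In both cases $\pi_r=0$. Thus $f_u(x)$ does not change if we replace $u_r$ by $\hat u_r$ for all $r<m$.

By (4.4), replacing the remaining $u_r$ changes $a(x)$ by at most $4\sqrt\delta$, and $\pi$ by at most $4\sqrt\delta/\lambda$. Hence $\|H_j(x)-f_u(x)\|\le22\sqrt\delta/\lambda$. For bad $j$, the difference is at most $6$. This proves (4.3).

(4) *The scenarios.* Replace $H_j(x)$ by its average over a small cube $x+[0,\rho]^n$, with $\rho$ independent of $z$. The new $H_j$ is continuous and is still determined by $j$ and $\partial_jz$. Since $f_u$ is Lipschitz, (4.3) remains true with a larger $C$ when $\rho$ is small enough.

Let $\Omega=\{0,1,\dots,q\}$, where $0$ has probability $1/(5N)$ and the other points are equally likely. Define

$$F(\cdot,j)=H_j\quad(j\ge1),\qquad F(\cdot,0)=f_u+(5N-1)\Big(f_u-\frac1q\sum_{j=1}^qH_j\Big).$$

The mean is exactly $f_u$. By (4.3), the variance is at most $CN\delta/\lambda^2$ at every point.

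We can make this at most $\sigma^2$ with $1/\delta\le(4N/\sigma)^C$. The dimension used is at most $CNq^N/\delta^3$, which is at most $(4N/\sigma)^{CN^2}$ after enlarging $C$. For larger $n$, append coordinates with $F_i(x,\omega)=x_i$. Properties 1 and 2 now hold for every $z$.

(5) *No estimator succeeds.* Choose $z$ uniformly. With probability at least $4/5$, none of the $N$ samples equals $0$. Condition on such a sample, with set of values $J$, and on the random numbers of the estimator.

Lemma 4.1(b) divides the arrays into pairs that have identical sampled scenarios and opposite signs $z^0$. The estimator returns the same point for both members of a pair. By (4.2), its error is at least $1/(5\sqrt N)$ for one of them. Averaged over $z$, the failure probability is therefore at least $2/5$, and some $z$ satisfies property 3. ■

## 5 Conclusions

Strong monotonicity of the mean and a pointwise variance bound suffice to locate the expected value solution of an SNCP. After $O(n\log(n+1))$ samples, the optimal error has the same order as for strongly monotone scenarios, however irregular the mappings are. In sufficiently high dimension this fails, and one evaluation per scenario is optimal up to a constant.

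We have not determined where the transition occurs. The number of samples needed before (3.1) holds lies between the orders $\sqrt{\log n/\log\log n}$ and $n\log n$. Our results also count samples rather than arithmetic operations: the iteration counts grow with $G$, and the mapping of Lemma 2.1 is expensive to evaluate.
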